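\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\CC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\LL}{{\mathcal L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{On optimality of fidelity among concave sub-martingales of quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fidelity between a finite-dimensional quantum trajectory and its filter is known to be a sub-martingale. We prove a converse. In dimension at least three, take a continuous $[0,1]$-valued function of two states that equals their inner product when one is pure and is concave in the filter state. If it is a sub-martingale for every perfectly detected diffusive measurement, then it never exceeds the fidelity. If it is also symmetric, is defined consistently in all dimensions and remains a sub-martingale under decoherence, then it is the fidelity. The triangle inequality for the associated angle can replace concavity. We construct examples showing that concavity does not suffice in dimension two, and that Jozsa's axioms, monotonicity under channels and the triangle inequality for the associated Bures distance cannot replace it in any dimension.
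\end{abstract}

\section{Introduction}

A quantum filter reconstructs the state of a continuously observed system from the measurement record and an initial guess~\cite{Bel,BG}. When the guess is wrong, one needs a measure of agreement between state and filter that does not deteriorate with time. For pure states, Di\'osi et al.~\cite{Dio} showed that the inner product is a sub-martingale. Amini, Mirrahimi and Rouchon~\cite{AMR} extended this to mixed states using Uhlmann's fidelity $F$. The discrete-time statement is due to Rouchon~\cite{Rou}, who also showed that its analogue for the trace distance fails. Jumps and imperfect detection are covered in~\cite{APR}. More recent papers give conditions under which $F$ tends to one~\cite{ABP,ABBP}, and rates~\cite{BAGG}.

\medskip

We ask whether a larger function than $F$, hence a smaller measure of error than $1-F$, could have been used in~\cite{AMR}. There are many candidates, since Jozsa's axioms~\cite{Joz} do not determine an extension of the inner product to mixed states (see the survey~\cite{Lia}). The closest results we know concern functions that increase under quantum channels. Among these, $F$ is the smallest with the right values on pure states, by Uhlmann's theorem~\cite{Uhl}. It is the largest with the classical Bhattacharyya values on commuting states, by the theorem of Fuchs and Caves~\cite{FC}. See~\cite{GT} for this type of argument. The second statement postulates the classical formula, and monotonicity with concavity does not imply that formula. We show that filter stability with concavity does give the upper bound $F$ in dimension at least three, with no value prescribed on pairs of mixed states. We then determine which other usual properties of $F$ can take the place of concavity.

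\medskip

Section~\ref{sec:main} gives the model and the statements. Section~\ref{sec:proof} proves the bound and the uniqueness theorem. Section~\ref{sec:ex} constructs the examples, and Section~\ref{sec:end} lists what remains open.

\section{Main results}\label{sec:main}

Let $\DD_N$ be the set of density matrices on $\CC^N$, $2\le N<\infty$. A \emph{model} consists of a Hamiltonian $H$, a measurement operator $L$ and $m\ge0$ decoherence operators $L'_1,\dots,L'_m$. The state $\rho_t$, the record $y_t$ and the filter $\widehat\rho_t$ obey
\begin{align}
d\rho_t&=\LL(\rho_t)\,dt+\Lambda(\rho_t)\,dW_t,\qquad
dy_t=\Tr\big((L+L^\dag)\rho_t\big)\,dt+dW_t,\label{eq:state}\\
d\widehat\rho_t&=\LL(\widehat\rho_t)\,dt+\Lambda(\widehat\rho_t)\Big(dy_t-\Tr\big((L+L^\dag)\widehat\rho_t\big)\,dt\Big),\label{eq:filter}
\end{align}
where $W_t$ is a Wiener process and
\begin{align*}
\LL(\rho)&=-i[H,\rho]+\sum_{V=L,L'_1,\dots,L'_m}\big(V\rho V^\dag-\tfrac12\{V^\dag V,\rho\}\big),\\
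\Lambda(\rho)&=L\rho+\rho L^\dag-\Tr\big((L+L^\dag)\rho\big)\rho .
\end{align*}

For a continuous function $\Phi:\DD_N\times\DD_N\to[0,1]$ we use the following terms.
\begin{itemize}
\item $\Phi$ is an \emph{extension} if $\Phi(\rho,\sigma)=\Tr(\rho\sigma)$ whenever $\rho$ or $\sigma$ is pure. It satisfies \emph{Jozsa's axioms} if it is also symmetric, unitarily invariant, and equal to $1$ exactly when $\rho=\sigma$.
\item $\Phi$ is \emph{stable} if $\EE\,\Phi(\rho_t,\widehat\rho_t)\ge\Phi(\rho_0,\widehat\rho_0)$ for all models, initial states and times. By the Markov property, this says that $\Phi(\rho_t,\widehat\rho_t)$ is always a sub-martingale.
\item $\Phi$ is \emph{QND-stable} if this holds for the quantum non-demolition models $H=0$, $L=L^\dag$, $m=0$.
\item $\Phi$ is \emph{monotone} if it cannot decrease when the same quantum channel on $\CC^N$ acts on both states.
\end{itemize}
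A \emph{family} consists of one such function for each $N\ge2$, with $\Phi(\rho\oplus0,\sigma\oplus0)=\Phi(\rho,\sigma)$. It has a property if all its members do. The fidelity
\[
F(\rho,\sigma)=\Big(\Tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho}\Big)^2
\]
is a family of extensions. It is stable by~\cite[Theorem 2.1]{AMR} for $m=0$ and by~\cite[Theorem 5]{APR} in general. It also has each of the following properties~\cite{Joz,NC}:
\begin{itemize}
\item[(a)] $\sigma\mapsto\Phi(\rho,\sigma)$ is concave for every $\rho$;
\item[(b)] $\sqrt\Phi$ is jointly concave;
\item[(c)] $\arccos\sqrt\Phi$ is a metric;
\item[(d)] $\Phi(\rho\otimes\rho',\sigma\otimes\sigma')\ge\Phi(\rho,\sigma)\,\Phi(\rho',\sigma')$ (a property of families).
\end{itemize}

\begin{thm}\label{thm:bound}
Let $\Phi$ be a QND-stable extension on $\DD_N$.
\begin{itemize}
\item[(i)] We have $\Phi\le F$ if (a) holds and $N\ge3$, or if (b) holds and $N\ge4$, or if (c) holds, or if $\Phi$ belongs to a family of QND-stable extensions satisfying (d).
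\item[(ii)] If $\sqrt{1-\Phi}$ is a metric, then $\Phi\le\sqrt F$, and so $1-\Phi\ge\frac12(1-F)$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:unique}
(i) In each case of Theorem~\ref{thm:bound}(i), if $\Phi$ is monotone then $\Phi=F$.

(ii) Let $\Phi$ be a symmetric stable family with $\Phi(\rho,\sigma)=\Tr(\rho\sigma)$ when both states are pure. If $\Phi$ has any one of the properties (a)--(d), then $\Phi=F$.
\end{thm}

In the concave case we can say exactly how much stability is lost by exceeding $F$.

\begin{thm}\label{thm:loss}
Let $\Phi\ge F$ be a family of extensions satisfying (a). The largest constant $c$ such that $\EE\,\Phi(\rho_t,\widehat\rho_t)\ge c\,\Phi(\rho_0,\widehat\rho_0)$ for all dimensions, models, initial states and times is
\[
c=\inf\big\{F(\rho,\sigma)/\Phi(\rho,\sigma):\ \Phi(\rho,\sigma)>0\big\}.
\]
The constant is the same if only QND models are allowed.
\end{thm}

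The last theorem shows that the remaining usual properties of $F$ do not force uniqueness, and that $N\ge3$ is needed in case (a).

\begin{thm}\label{thm:ex}
Let $\rho_*\ne\sigma_*$ be full-rank states of the same dimension and let $\varepsilon>0$. Each of the following exists and can be chosen stable, monotone and satisfying Jozsa's axioms:
\begin{itemize}
\item[(i)] a function $\Phi$ on $\DD_2\times\DD_2$, concave in each argument, with $\Phi>F$ on all pairs of distinct full-rank states;
\item[(ii)] a family $\Phi$ with $\Phi(\rho_*,\sigma_*)>1-\varepsilon$;
\item[(iii)] a family $\Phi$ with $\Phi(\rho_*,\sigma_*)>F(\rho_*,\sigma_*)$ for which $\sqrt{1-\sqrt\Phi}$ and $\sqrt{1-\Phi}$ are metrics.
\end{itemize}
\end{thm}

Stability cannot be replaced by monotonicity in these results. Consider the quantum Chernoff quantity $F_C=\inf_{0<u<1}\Tr(\rho^u\sigma^{1-u})$ of~\cite{Aud}, and the two-outcome fidelity $F_2$ defined by
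\[
\arccos\sqrt{F_2(\rho,\sigma)}=\max_{0\le M\le\II}\big|\arccos\sqrt{\Tr M\rho}-\arccos\sqrt{\Tr M\sigma}\big|.
\]
Both are monotone extensions that dominate $F$. The first has (a), (b), (d) and the second has (a), (b), (c). Take $\rho=\diag(1-x,x,0)$ and $\sigma=\diag(0,x,1-x)$, which for $x=\frac12$ is the pair used in~\cite{Rou} for the trace distance. Here $F=x^2$, whereas $F_C=F_2=x$. Theorem~\ref{thm:loss} therefore gives $c=0$: the means of $F_C$ and $F_2$ can drop by an arbitrarily large factor along a filter.

Nor can decoherence be left out of Theorem~\ref{thm:unique}(ii). The function $\Tr(\rho\sigma)$ is a sub-martingale when $m=0$, even for mixed states (see~\cite{MDR} in discrete time, and the start of Section~\ref{sec:proof}). Any extension satisfying (a) dominates it. Thus, for $N\ge3$, the QND-stable extensions satisfying (a) obey
\[
\Tr(\rho\sigma)\le\Phi(\rho,\sigma)\le F(\rho,\sigma),
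\]
and both ends belong to this class.

\section{Proof of Theorems~\ref{thm:bound}, \ref{thm:unique} and \ref{thm:loss}}\label{sec:proof}

We use the standard linear form of~\eqref{eq:state}--\eqref{eq:filter}, see~\cite[Chapters 3 and 5]{BG}. Let $\EE_0$ be the expectation under which $y$ is a Wiener process, and let $\Gamma_t$ be the solution map of
\[
dX_t=\LL(X_t)\,dt+(LX_t+X_tL^\dag)\,dy_t .
\]
Then $\Gamma_t$ is a random positive linear map. For each state $\rho$, the process $\Tr\Gamma_t(\rho)$ is a strictly positive martingale under $\EE_0$. Moreover
\begin{equation}\label{eq:linear}
\rho_t=\frac{\Gamma_t(\rho_0)}{\Tr\Gamma_t(\rho_0)},\qquad
\widehat\rho_t=\frac{\Gamma_t(\widehat\rho_0)}{\Tr\Gamma_t(\widehat\rho_0)},\qquad
\EE\,Z=\EE_0\big[Z\Tr\Gamma_t(\rho_0)\big]
\end{equation}
for every bounded function $Z$ of the record up to time $t$.

If $m=0$, then $\Gamma_t(X)=K_tXK_t^\dag$ and $E_t=K_t^\dag K_t$ is an $\EE_0$-martingale. In that case
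\[
\Tr(E_t\rho_0)\Tr(\rho_t\widehat\rho_t)=\big\|\sqrt{\rho_0}\,E_t\sqrt{\widehat\rho_0}\big\|_2^2\big/\Tr(E_t\widehat\rho_0)
\]
is convex in $E_t$, which proves the assertion about $\Tr(\rho\sigma)$ made above. For a QND model, $K_t=\exp(Ly_t-L^2t)$.

\medskip

Fix an orthonormal basis, with rank-one projectors $P_1,\dots,P_N$, which we call levels. For a pair $(\rho,\sigma)$ write
\[
\mu_i=\Tr(P_i\rho),\qquad \nu_i=\Tr(P_i\sigma),\qquad B(\rho,\sigma)=\Big(\sum_i\sqrt{\mu_i\nu_i}\Big)^2 .
\]
The Fuchs--Caves theorem~\cite{FC} states that $F(\rho,\sigma)$ is the minimum of $B(\rho,\sigma)$ over all orthonormal bases. It is therefore enough to prove Theorem~\ref{thm:bound} with $B$ in place of $F$. This takes three steps.
\begin{itemize}
\item Step 1 turns QND-stability into an inequality for finite measurements.
\item Step 2 reduces to pairs supported on two levels, by a measurement that preserves the mean of $B$.
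\item Step 3 treats these pairs. In the concave case, we put almost all the weight of the filter on an unused level and then purify the true state.
\end{itemize}

\medskip

\noindent\textbf{Step 1.} For a diagonal matrix $E\ge0$ with $\Tr(E\rho)>0$, put $\rho_E=\sqrt E\rho\sqrt E/\Tr(E\rho)$.

\begin{lem}\label{lem:split}
Let $\Phi$ be QND-stable. Let $E_1,\dots,E_n\ge0$ be diagonal matrices with sum $\II$, such that all $\Tr(E_k\rho)$ and $\Tr(E_k\sigma)$ are positive. Then
\[
\Phi(\rho,\sigma)\le\sum_k\Tr(E_k\rho)\,\Phi(\rho_{E_k},\sigma_{E_k}).
\]
\end{lem}

\begin{proof}
For diagonal $E>0$ set $\Psi(E)=\Tr(E\rho)\,\Phi(\rho_E,\sigma_E)$. Run the QND model with a real diagonal $L$ from the pair $(\rho_E,\sigma_E)$. By~\eqref{eq:linear}, stability reads
\begin{equation}\label{eq:mean}
\Psi(E)\le\EE_0\,\Psi(EK_t^2),\qquad K_t^2=\exp(2Ly_t-2L^2t).
\end{equation}
Let $\Psi_\epsilon$ be the convolution of $\Psi$, in the variables $\log E_{ii}$, with a smooth probability density supported in the ball of radius $\epsilon$. Inequality~\eqref{eq:mean} is translation invariant in these variables, so $\Psi_\epsilon$ satisfies it too. All derivatives of $\Psi_\epsilon$ in these variables are $O(\Tr E)$, so we may apply It\^o's formula and differentiate~\eqref{eq:mean} at $t=0$. Since $d(EK_t^2)=2LEK_t^2\,dy_t$, we find that the Hessian of $\Psi_\epsilon$ with respect to $E$ is nonnegative in the direction $LE$.

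As $L$ is arbitrary, $\Psi_\epsilon$ is convex, and so is its pointwise limit $\Psi$. Being homogeneous of degree one, $\Psi$ is subadditive. Apply this to the matrices $(1-\epsilon)E_k+\epsilon\II/n$ and let $\epsilon\to0$.
\end{proof}

\noindent\textbf{Step 2.} Call $(\rho,\sigma)$ a \emph{pair on $J$} if both states are supported on the levels in $J$ and $\mu_i,\nu_i>0$ for all $i\in J$.

\begin{lem}\label{lem:two}
Let $\Phi$ be QND-stable and let $h:[0,1]\to[0,1]$ be continuous and concave. If $\Phi\le h(B)$ for all pairs on sets of at most two levels, then $\Phi\le h(B)$ everywhere.
\end{lem}

\begin{proof}
By continuity we may take $\rho,\sigma$ of full rank. Put $R=\sqrt{B(\rho,\sigma)}$ and $a_i=\sqrt{\mu_i\nu_i}-R\nu_i$. Then $\sum_ia_i=0$. Let $S$ be the sum of the positive $a_i$. Take for $(E_k)$ the matrices
\[
P_i\quad(a_i=0),\qquad\qquad \frac{|a_j|P_i+a_iP_j}{S}\quad(a_i>0>a_j).
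\]
They sum to $\II$, have rank at most two, and satisfy $\sum_i(E_k)_{ii}a_i=0$. With $p_k=\Tr(E_k\rho)$ and $q_k=\Tr(E_k\sigma)$, the last relation gives
\[
B_k:=B(\rho_{E_k},\sigma_{E_k})=\frac{\big(\sum_i(E_k)_{ii}\sqrt{\mu_i\nu_i}\big)^2}{p_kq_k}=\frac{R^2q_k}{p_k}.
\]
Hence $\sum_kp_kB_k=R^2$. Lemma~\ref{lem:split} and Jensen's inequality give $\Phi(\rho,\sigma)\le\sum_kp_kh(B_k)\le h(R^2)$.
\end{proof}

\noindent\textbf{Step 3.} Let $\Phi$ be a QND-stable extension, $(\rho,\sigma)$ a pair on $J$, and $0<s<1$. Define
\begin{equation}\label{eq:c}
c_i=\sqrt{\frac{\mu_i\nu_i}{B(\rho,\sigma)}},\qquad\text{so that}\qquad
\sum_{i\in J}c_i=1,\quad\sum_{i\in J}\frac{\mu_i\nu_i}{c_i}=B(\rho,\sigma).
\end{equation}

\begin{lem}\label{lem:dilute}
For every state $\tau$ supported on the levels outside $J$,
\[
\Phi\big(\rho,\,s\sigma+(1-s)\tau\big)\le\frac{s}{1-s}\,B(\rho,\sigma).
\]
\end{lem}

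\begin{proof}
Apply Lemma~\ref{lem:split} with $E_i=P_i+c_i\sum_{l\notin J}P_l$, $i\in J$. We have $\Tr(E_i\rho)=\mu_i$, and $\rho_{E_i}=P_i$ is pure. Since $\Phi$ is an extension, the left-hand side is at most
\begin{equation}\label{eq:sum}
\sum_{i\in J}\mu_i\,\frac{s\nu_i}{s\nu_i+(1-s)c_i}\le\frac{s}{1-s}\sum_{i\in J}\frac{\mu_i\nu_i}{c_i}=\frac{s}{1-s}\,B(\rho,\sigma).
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
By Lemma~\ref{lem:two}, with $h(x)=x$ or $h(x)=\sqrt x$, we need only treat a pair on $J$ with $|J|\le2$. If $|J|=1$ then $B=1$, so assume $|J|=2$.

\smallskip
\textbf{Case (a).} As $N\ge3$, there is a level $l\notin J$. Concavity, $\Phi\ge0$ and Lemma~\ref{lem:dilute} give
\[
s\,\Phi(\rho,\sigma)\le\Phi\big(\rho,s\sigma+(1-s)P_l\big)\le\frac s{1-s}B(\rho,\sigma).
\]
Divide by $s$ and let $s\to0$.

\smallskip
\textbf{Case (b).} Take distinct levels $k,l\notin J$. Put $\rho'=s\rho+(1-s)P_k$ and $\sigma'=s\sigma+(1-s)P_l$. By (b), $\Phi(\rho',\sigma')\ge s^2\Phi(\rho,\sigma)$. Apply Lemma~\ref{lem:split} to $(\rho',\sigma')$ with $E_i=P_i+(1-s)c_iP_l$ for $i\in J$, and $E_0=\II-\sum_{i\in J}E_i$. The outcome $E_0$ produces the pair $(P_k,P_l)$, where $\Phi=0$. Therefore
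\[
s^2\Phi(\rho,\sigma)\le\sum_{i\in J}s\mu_i\,\frac{s\nu_i}{s\nu_i+(1-s)^2c_i}\le\frac{s^2}{(1-s)^2}B(\rho,\sigma),
\]
and we let $s\to0$ after dividing by $s^2$.

\smallskip
\textbf{Case (c).} Pick $i\in J$ and write $\mu_i=\cos^2\alpha$, $\nu_i=\cos^2\alpha'$ with $\alpha,\alpha'\in[0,\pi/2]$. The distances from $P_i$ to $\rho$ and $\sigma$ are $\alpha$ and $\alpha'$. Hence $\Phi(\rho,\sigma)\le\cos^2(\alpha-\alpha')=B(\rho,\sigma)$.

\smallskip
\textbf{Case (d).} By (d) and Lemma~\ref{lem:dilute}, applied in the product basis of $\CC^N\otimes\CC^2$,
\[
s\,\Phi(\rho,\sigma)\le\Phi\big(\rho\otimes\diag(1,0),\,\sigma\otimes\diag(s,1-s)\big)\le\frac s{1-s}B(\rho,\sigma).
\]
We conclude as in case (a).

\smallskip
\textbf{Part (ii).} Let $J=\{i,j\}$. The distances from $P_j$ to $\rho$ and $\sigma$ are now $\sqrt{\mu_i}$ and $\sqrt{\nu_i}$, so $1-\Phi(\rho,\sigma)\ge(\sqrt{\mu_i}-\sqrt{\nu_i})^2$. Averaging this with the same inequality for $j$ gives $1-\Phi\ge1-\sqrt B$.
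\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The reverse inequality comes from the usual purification argument. Let $\rho,\sigma\in\DD_N$. By Uhlmann's theorem they have purifications in $\CC^N\otimes\CC^N$ with squared overlap $F(\rho,\sigma)$. For $n=N$ or $n=2$, choose an isometry $V:\CC^n\to\CC^N\otimes\CC^N$ whose range contains both. The channel with Kraus operators $V_k=(\II\otimes\langle k|)V$ then sends two pure states $\psi,\varphi\in\DD_n$ with $\Tr(\psi\varphi)=F(\rho,\sigma)$ to $\rho,\sigma$. Taking $n=N$ shows that a monotone extension dominates $F$, which proves (i).

For (ii) take $n=2$. On $\CC^N\oplus\CC^2$, let $H=L=0$. Let $L'_k$ vanish on the first summand and map the second into the first by $V_k$. Starting from $(0\oplus\psi,0\oplus\varphi)$, we get
\[
\rho_t=(1-e^{-t})\rho\oplus e^{-t}\psi,\qquad\widehat\rho_t=(1-e^{-t})\sigma\oplus e^{-t}\varphi .
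\]
Stability and continuity give $\Phi(\rho,\sigma)\ge F(\rho,\sigma)$ as $t\to\infty$.

Next we check that $\Phi$ is an extension. Given a pure state, choose the basis so that it is $P_1$, and let $\rho$ have full rank. Apply Lemma~\ref{lem:split} to $(\rho,P_1)$ with $E_1=(1-(N-1)\epsilon)P_1$ and $E_j=P_j+\epsilon P_1$ for $j\ge2$. Letting $\epsilon\to0$ yields
\[
\Phi(\rho,P_1)\le\sum_j\mu_j\Phi(P_j,P_1)=\mu_1=F(\rho,P_1).
\]
Together with $\Phi\ge F$, continuity and symmetry, this shows that $\Phi$ is an extension. Theorem~\ref{thm:bound} now gives $\Phi=F$ for $N\ge4$. Smaller dimensions follow by adding zero rows and columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $c_*$ be the infimum in the statement. Stability of $F$ gives
\[
\EE\,\Phi(\rho_t,\widehat\rho_t)\ge\EE\,F(\rho_t,\widehat\rho_t)\ge F(\rho_0,\widehat\rho_0)\ge c_*\Phi(\rho_0,\widehat\rho_0),
\]
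so $c\ge c_*$.

Conversely, let $\rho,\sigma\in\DD_N$ with $\Phi(\rho,\sigma)>0$. Take a basis in which all $\mu_i,\nu_i$ are positive, and define $c_i$ by~\eqref{eq:c}. On $\CC^N\oplus\CC^N$ consider the QND model with
\[
L=\sum_{j=1}^Nj\,(P_j\oplus P_j),\qquad\rho_0=\rho\oplus0,\qquad\widehat\rho_0=s\sigma\oplus(1-s)\sum_jc_jP_j .
\]
By (a), $\Phi(\rho_0,\widehat\rho_0)\ge s\,\Phi(\rho,\sigma)$. The record has density $\sum_j\mu_j\exp(2jy_t-2j^2t)$. It is thus a mixture, with weights $\mu_j$, of Wiener processes with drift $2j$. Given the drift $2j$, we have almost surely
\[
\exp\big((k-j)y_t-(k^2-j^2)t\big)=\exp\big(-(k-j)^2t+o(t)\big).
\]
So $K_t$, divided by its $j$-th eigenvalue, converges to $P_j\oplus P_j$. Consequently
\[
\rho_t\to P_j\oplus0,\qquad\widehat\rho_t\to\frac{s\nu_jP_j\oplus(1-s)c_jP_j}{s\nu_j+(1-s)c_j}.
\]
By dominated convergence, $\EE\,\Phi(\rho_t,\widehat\rho_t)$ tends to the left-hand side of~\eqref{eq:sum}. Hence any constant $c\ge0$ valid for QND models satisfies $c\,\Phi(\rho,\sigma)\le B(\rho,\sigma)/(1-s)$. Let $s\to0$. The admissible bases are dense, so $B$ can be taken arbitrarily close to $F$, and $c\le c_*$.
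\end{proof}

\section{Examples}\label{sec:ex}

This section proves Theorem~\ref{thm:ex}.

\medskip

\noindent\textbf{A concave example for the qubit.} For $\rho,\sigma\in\DD_2$, let $\lambda_1\ge\lambda_2\ge0$ be the eigenvalues of $\sqrt{\II-\sigma}\,\rho\sqrt{\II-\sigma}$. Their sum is $1-\Tr(\rho\sigma)$ and their product is $\det\rho\det\sigma$. They are therefore symmetric in $\rho,\sigma$. The usual qubit formula~\cite{Joz} reads $F=\Tr(\rho\sigma)+2\sqrt{\lambda_1\lambda_2}$. We replace the geometric mean by the logarithmic mean:
\[
\Phi(\rho,\sigma)=\Tr(\rho\sigma)+2\int_0^1\lambda_1^u\lambda_2^{1-u}\,du .
\]
This function is continuous, symmetric and unitarily invariant. It equals $\Tr(\rho\sigma)$ when one state is pure. A symmetric concave function of the eigenvalues of a matrix is concave in the matrix~\cite{Dav}, so $\Phi$ is concave in $\rho$, and by symmetry in $\sigma$.

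For distinct full-rank states put $x=\frac12\log(\lambda_1/\lambda_2)>0$. Then
\[
1-\Phi=k(x)(1-F),\qquad
k(x)=\frac{\cosh x-(\sinh x)/x}{\cosh x-1}
=\frac{\sum_{n\ge1}\frac{2n}{2n+1}\frac{x^{2n}}{(2n)!}}{\sum_{n\ge1}\frac{x^{2n}}{(2n)!}} .
\]
Since the coefficient ratios $2n/(2n+1)$ increase, $k$ is increasing, with values in $(\frac23,1)$. This gives $F<\Phi<1$ on these pairs, and Jozsa's axioms follow.

It remains to prove stability. If one initial state is pure, it follows from $\Phi\ge F$, with equality at time $0$. If the initial states are equal, they stay equal. Otherwise, $\II-\sigma=(\det\sigma)\sigma^{-1}$ shows that $e^{2x}$ is the least ratio $b/a$ for which $a\sigma\le\rho\le b\sigma$, $a>0$. The map $\Gamma_t$ preserves these inequalities. So at time $t$ the states are either equal, or distinct and of full rank with $x_t\le x_0$. In both cases
\[
1-\Phi(\rho_t,\widehat\rho_t)\le k(x_0)\big(1-F(\rho_t,\widehat\rho_t)\big),
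\]
and we take expectations. The same argument with a channel in place of $\Gamma_t$ gives monotonicity. This proves (i).

\medskip

\noindent\textbf{Examples in all dimensions.} We build a continuous symmetric super-martingale that dominates $1-F$ when one state is pure but is small at $(\rho_*,\sigma_*)$. Symmetry requires an inequality under two laws, since either state may generate the record.

Choose $\gamma>1$ with $\sigma_*/\gamma\le\rho_*\le\gamma\sigma_*$, and put $\beta=1/(8\gamma^2)$. On the convex cone
\[
{\mathcal C}=\big\{(\delta,p,q):\ p,q>0,\ \delta\ge\max(0,\,p-\gamma q,\,q-\gamma p)\big\}
\]
define
\[
G(\delta,p,q)=\min\Big\{1,\ 4\Big(\frac\delta p\Big)^\beta\Big(1-\frac q{4\gamma p}\Big)^{1-\beta}\Big\}
\qquad\text{if}\quad\frac1{2\gamma}\le\frac qp\le2\gamma,
\]
and $G=1$ outside this sector. The function $G$ is homogeneous of degree zero and nondecreasing in $\delta$. Within the sector,
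\begin{equation}\label{eq:G}
\min\{1,2(\delta/p)^\beta\}\le G\le4(\delta/p)^\beta .
\end{equation}

\begin{lem}\label{lem:G}
Both $pG$ and $qG$ are continuous and concave on $\mathcal C$.
\end{lem}

\begin{proof}
If $q/p$ equals $1/(2\gamma)$ or $2\gamma$, then $\delta/p\ge\frac12$ on $\mathcal C$. By~\eqref{eq:G}, $G=1$ near such points. As concavity is a local property, it suffices to work inside the sector. There
\[
pG=\min\Big\{p,\ 4\delta^\beta\Big(p-\frac q{4\gamma}\Big)^{1-\beta}\Big\},\qquad
qG=\min\Big\{q,\ 4\delta^\beta\big(p\,f(q/p)\big)^{1-\beta}\Big\},
\]
with $f(r)=r^a(1-r/(4\gamma))$ and $a=1/(1-\beta)$. For $r\ge1/(2\gamma)$,
\[
f''(r)=a(a+1)r^{a-2}\Big(\frac{\beta}{2-\beta}-\frac r{4\gamma}\Big)\le0 .
\]
Thus $pf(q/p)$ is concave. Weighted geometric means and minima of nonnegative concave functions are concave.
\end{proof}

Let $0<\eta<1$. For nonzero matrices $X,Y\ge0$ put
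\[
\Delta(X,Y)=\Tr(X-\gamma Y)_++\Tr(Y-\gamma X)_++\eta\Tr X ,
\]
where $(\cdot)_+$ is the positive part. Then $(\Delta(X,Y),\Tr X,\Tr Y)\in\mathcal C$. Define
\[
w(\rho,\sigma)=\inf_{\lambda>0}G\big(\Delta(\rho,\lambda\sigma),1,\lambda\big),\qquad
U(\rho,\sigma)=\min\{w(\rho,\sigma),w(\sigma,\rho)\}.
\]
The infimum may be restricted to $1/(2\gamma)\le\lambda\le2\gamma$. The function $U$ is symmetric, unitarily invariant and unchanged by adding zero rows and columns.

\begin{lem}\label{lem:U}
\begin{enumerate}
\item $U(\rho_t,\widehat\rho_t)$ is a super-martingale for every model, and $U$ does not increase under channels.
\item $U\ge1-F$ when one state is pure.
\item $U\ge\eta^\beta$ everywhere, and $U(\rho_*,\sigma_*)\le4\eta^\beta$.
\item $U=1$ when $\sqrt F\le1/(4\gamma^2)$.
\item $U$ is Lipschitz for the trace norm, with a constant depending only on $\gamma$ and $\eta$.
\end{enumerate}
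\end{lem}

\begin{proof}
1. Fix $\lambda>0$. Put $X_t=\Gamma_t(\rho)$ and $Y_t=\lambda\Gamma_t(\sigma)$, with traces $p_t,q_t$, and let $\delta_t=\Delta(X_t,Y_t)$. For Hermitian $Z$, positivity of $\Gamma_t$ gives $\Tr(\Gamma_t(Z))_+\le\Tr\Gamma_t(Z_+)$. Hence $\EE_0\delta_t\le\delta_0$, while $\EE_0p_t=1$ and $\EE_0q_t=\lambda$. By homogeneity,
\[
w_t:=w(X_t/p_t,Y_t/q_t)\le G(\delta_t,p_t,q_t).
\]
Lemma~\ref{lem:G}, Jensen's inequality and monotonicity in $\delta$ give
\[
\EE_0[p_tw_t]\le G(\delta_0,1,\lambda),\qquad\EE_0[(q_t/\lambda)\,w_t]\le G(\delta_0,1,\lambda).
\]
By~\eqref{eq:linear}, the left-hand sides are the means of $w_t$ when the true initial state is $\rho$ and $\sigma$, respectively. They do not depend on $\lambda$. Taking the infimum over $\lambda$ shows that $w(\rho_t,\widehat\rho_t)$ and $w(\widehat\rho_t,\rho_t)$ are both super-martingales, and so is their minimum. The argument applies equally to a channel in place of $\Gamma_t$.

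2. Test the appropriate positive part against the projector orthogonal to the pure state. This gives $\Delta(\rho,\lambda\sigma)\ge\min(1,\lambda)(1-F)\ge(1-F)/(2\gamma)$. Since $(2\gamma)^\beta\le2$, \eqref{eq:G} yields $U\ge(1-F)^\beta\ge1-F$.

3. Use~\eqref{eq:G}, together with $\Delta(\rho,\lambda\sigma)\ge\eta$ and $\Delta(\rho_*,\sigma_*)=\eta$.

4. Let $M$ project onto the positive spectral subspace of $\rho-\sigma$. By~\cite[Chapter 9]{NC},
\[
\Tr((\II-M)\rho)+\Tr(M\sigma)=1-\tfrac12\|\rho-\sigma\|_1\le\sqrt F .
\]
Thus $\Delta(\rho,\lambda\sigma)\ge\Tr(M(\rho-\gamma\lambda\sigma))\ge1-2\gamma^2\sqrt F\ge\frac12$, and~\eqref{eq:G} applies.

5. The function $\Delta$ is Lipschitz for the trace norm, and $\delta\mapsto\delta^\beta$ is Lipschitz on $[\eta,\infty)$.
\end{proof}

For $0<\kappa<1$, set $b=\max(0,1-F-U)$ and $\Phi=F+\kappa b$. Equivalently,
\[
1-\Phi=(1-\kappa)(1-F)+\kappa\min\{1-F,\,U\}.
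\]
By items 1, 2 and 5, $\Phi$ is a stable monotone family satisfying Jozsa's axioms. Item 3 gives $1-\Phi(\rho_*,\sigma_*)\le1-\kappa+4\eta^\beta$. Taking $\kappa$ close to $1$ and $\eta$ small proves (ii).

\medskip

For (iii), fix $\eta$ with $4\eta^\beta<1-F(\rho_*,\sigma_*)$, so that $\Phi(\rho_*,\sigma_*)>F(\rho_*,\sigma_*)$ for every $\kappa$. We will take $\kappa\le\frac12$ small. Write $g(x)=\sqrt{1-\sqrt x}$ and $\theta=\arccos\sqrt F$. Recall that $\theta$ is a metric, $\|\rho-\sigma\|_1\le2\theta(\rho,\sigma)$, and $g(F)=\sqrt2\sin(\theta/2)$. Put
\[
e=g(F)-g(\Phi)=-\kappa b\int_0^1g'(F+v\kappa b)\,dv\ \ge0 .
\]
Where $b>0$, items 3 and 4 place $F$ and $\Phi$ in the interval $[1/(16\gamma^4),\,1-\eta^\beta/2]$, on which $g$ is smooth. Both $F$ and $b$ are Lipschitz for $\theta$ in each argument. Hence $e$ is $C\kappa$-Lipschitz for $\theta$ in each argument, with $C$ depending only on $\gamma,\eta$. Also $e=0$ when $\theta\le\theta_0:=\arcsin\eta^{\beta/2}$.

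Take states $\rho,\tau,\sigma$. By symmetry assume $\theta_1:=\theta(\rho,\tau)\ge\theta_2:=\theta(\tau,\sigma)$. The triangle inequality for $g(\Phi)$ is equivalent to
\begin{equation}\label{eq:tri}
e(\rho,\tau)+e(\tau,\sigma)-e(\rho,\sigma)\le\sqrt2\Big(\sin\frac{\theta_1}2+\sin\frac{\theta_2}2-\sin\frac{\theta(\rho,\sigma)}2\Big).
\end{equation}
Since $\theta(\rho,\sigma)\le\theta_1+\theta_2\le\pi$, the right-hand side is at least
\[
\sqrt2\Big(1-\cos\frac{\theta_1}2\Big)\sin\frac{\theta_2}2\ \ge\ \frac{\sqrt2}\pi\Big(1-\cos\frac{\theta_1}2\Big)\theta_2 .
\]
If $\theta_1\le\theta_0$, the left-hand side of~\eqref{eq:tri} is nonpositive. Otherwise it is at most $2C\kappa\theta_2$, by the Lipschitz bound and $e(\sigma,\sigma)=0$. So~\eqref{eq:tri} holds in all dimensions once $2C\kappa\le\frac{\sqrt2}\pi(1-\cos\frac{\theta_0}2)$, and $g(\Phi)$ is then a metric.

Finally, $\sqrt{1-\Phi}$ is obtained from $g(\Phi)$ by the map $u\mapsto u\sqrt{2-u^2}$, which is increasing and concave on $[0,1]$ and vanishes at $0$. It is therefore a metric too. This proves (iii).\qed

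\section{Concluding remarks}\label{sec:end}

The bound $\Phi\le F$ uses only one measured Hermitian operator at a time and no Hamiltonian. It therefore applies to any larger class of filters, including the jump-diffusive ones of~\cite{APR}. The examples use only~\eqref{eq:linear}, the stated properties of $\Gamma_t$ and the stability of $F$, so they remain stable with several diffusive records.

Three questions are not settled here. First, when $\sqrt{1-\Phi}$ is a metric, the best constant $c$ in $1-\Phi\ge c(1-F)$ lies in $[\frac12,1)$ by Theorems~\ref{thm:bound}(ii) and~\ref{thm:ex}(iii), and we do not know its value. Second, we do not know whether $N\ge4$ is necessary in case (b). Third, the proof of Theorem~\ref{thm:unique}(ii) uses two spare levels. In one fixed dimension we obtain uniqueness only under the monotonicity assumption of part (i), and we do not know whether stability under decoherence can replace it there.

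\end{document}
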